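# Sharing Pass/Fail Queries to Approximate Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplex gradients approximate the normal cone to a set

$$S=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,N\}$$

from sample points that serve all of the constraints at once. We ask whether such sharing survives when the oracle reports only which constraints are violated. Suppose that $n,N\ge 2$, that the constraints are $C^1$ and active with nonzero gradients, and that exact answers are available at a sufficiently small radius. We show that all $N$ unit normals can be found to accuracy $\delta$ with $(n+N)\log(1/\delta)$ queries, up to logarithmic factors in $n$ and $N$. Treating the constraints separately takes order $nN\log(1/\delta)$. For fixed $n$ and $N$ and $\delta\downarrow 0$, the coefficient of $\log_2(1/\delta)$ can be reduced to $N+n-2$ for arbitrary normals, and to $\max\{n,N\}$ for normals in general position. The last coefficient is optimal for approximating the normal cone, even among randomized methods, if in addition the Mangasarian–Fromovitz condition holds and no normal is redundant. In particular, under the linear independence constraint qualification the optimal coefficient is exactly $n$.

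**Keywords:** normal cone, derivative-free optimization, nonquantifiable constraint, oracle complexity, bisection, simplex

**AMS Classification** Primary: 49M25, 90C56; Secondary: 49J52, 65K10, 68Q17

## 1 Introduction

Optimality conditions for constrained problems compare the gradient of the objective with the directions that point out of the feasible set. These directions form the normal cone, whose definition we recall first.

**Definition 1.1 (normal cone)** Let $S\subseteq\mathbb R^n$ be closed. A vector $v$ is a *proximal normal* to $S$ at $x\in S$ if $x$ is a nearest point of $S$ to $x+tv$ for some $t>0$. The *normal cone* $N_S(\bar x)$ consists of all limits of proximal normals at points of $S$ tending to $\bar x$.

If $\bar x$ minimizes a smooth function $f$ over $S$, then $-\nabla f(\bar x)\in N_S(\bar x)$ [RW98, Thm 6.12]. When $S$ is hidden inside a simulation, the cone must be approximated before this condition can be tested.

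Hare and Lewis [HL05] studied the case where an oracle says whether a point lies in $S$. Davis and Hare [DH12] considered sets

$$S=S_1\cap\dots\cap S_N,\qquad S_i=\{x\mid g_i(x)\le 0\},$$

with an oracle that returns the values $g_i(x)$. Under the linear independence constraint qualification, they proved that the active simplex gradients generate a convergent approximation. Their method uses $n+1$ points, however many constraints are active. In their tests satisfying that qualification, it was far more accurate than random membership sampling.

The second oracle has two advantages over the first. It says *which* constraints fail, and it says *by how much*. In this work we separate the two by studying an oracle that returns one pass/fail flag per constraint. Such constraints are called nonquantifiable in [LW24]. For intersections of oracle-defined sets, [DH12, §3] approximates each normal cone on its own and adds the results. We ask whether the sets can instead share their sample points.

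For a single constraint, the problem is essentially that of estimating a gradient direction by comparisons [KNT21]. Accuracy $\delta$ is attained with $O(n\log(1/\delta))$ randomized queries [TZW24], or with $O(n\log(n/\delta))$ deterministic ones [SX26]. Both papers give lower bounds of order $n\log(1/\delta)$. Applying these methods to each constraint in turn multiplies the cost by $N$. Nonadaptive random queries can serve all constraints at once, but the resulting bound is about $n/\delta$ queries [JLBB13]. We know of no earlier method that shares queries while keeping the logarithmic dependence on $1/\delta$.

We give three such methods for $N\ge2$ active $C^1$ constraints with nonzero gradients, sampled at a sufficiently small radius. In Section 2 we find all unit normals at a cost that is nearly linear in $n+N$ for every $\delta$. In Section 3 we fix $n$ and $N$ and let $\delta\downarrow0$. Each additional bit of accuracy then costs, on average, at most $\max\{n,N\}$ queries if the normals are in general position, and at most $N+n-2$ queries otherwise.

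In Section 4 we prove that $\max\{n,N\}$ cannot be improved when the normals are in general position and generate distinct extreme rays of a pointed cone. For the same sets, any oracle that returns one bit per query needs $N(n-1)$ queries per bit of accuracy.

We first make the oracle precise.

### 1.1 Sign Oracles

Throughout, $n,N\ge2$, each $g_i$ is $C^1$, $g_i(\bar x)=0$, and $\nabla g_i(\bar x)\neq0$. Thus the active set is known and inactive constraints have been discarded. The *normals* are

$$a_i=\nabla g_i(\bar x)/|\nabla g_i(\bar x)|.$$

Logarithms are to base 2. We take $0<\delta\le1/4$, and write $L=\log(1/\delta)$ and $d=n-1$.

**Definition 1.2 (sign oracle)** Let $\operatorname{sgn}t=1$ if $t>0$ and $\operatorname{sgn}t=-1$ otherwise. A query to the *sign oracle* at $x$ returns $(\operatorname{sgn}g_1(x),\dots,\operatorname{sgn}g_N(x))$.

**Definition 1.3 (constraint qualifications)** The normals satisfy *LICQ* if they are linearly independent. They satisfy *MFCQ* if $\gamma=\operatorname{dist}(0,\operatorname{conv}\{a_i\})>0$. They are in *general position* if any $\min\{n,N\}$ of them are linearly independent.

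LICQ implies both of the other conditions. We write $\operatorname{cone}$ for the convex conic hull. For closed cones $X$ and $X'$, let $D(X,X')$ be the Hausdorff distance between their intersections with the closed unit ball. The argument of [DH12, Thm 2.7] shows that accurate normals give an accurate cone.

**Proposition 1.4 (from normals to cones)** Suppose MFCQ holds and $|\hat a_i-a_i|\le\delta\le\gamma/2$ for all $i$. Then

$$D(\operatorname{cone}\{\hat a_i\},N_S(\bar x))\le 2\delta/\gamma .$$

**Proof:** Under MFCQ, $N_S(\bar x)=\operatorname{cone}\{a_i\}$ by [RW98, Thm 6.14]. If $\mu_i\ge0$ and $|\sum\mu_ia_i|\le1$, then $\sum\mu_i\le1/\gamma$, so $|\sum\mu_i(a_i-\hat a_i)|\le\delta/\gamma$. The same reasoning applies with the roles exchanged and $\gamma-\delta$ in place of $\gamma$. Finally, projection onto a closed convex cone does not increase norms. □

We design our methods in the *linear model*. There a query is a vector $x$, and a valid answer is any $s\in\{\pm1\}^N$ with $s_i\langle a_i,x\rangle\ge0$ for all $i$. In particular, ties may be broken arbitrarily. A method stops if its answers are valid for no choice of normals. A deterministic method with a bounded number of queries is then a finite decision tree.

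To run such a method *at radius* $\varepsilon$, we replace each query $x\ne0$ by a call to the sign oracle at $\bar x+\varepsilon x/|x|$.

**Lemma 1.5 (curvature)** For each finite decision tree and each $\delta$ there is $\eta>0$ with the following property. Suppose

$$|g_i(\bar x+x)-\langle\nabla g_i(\bar x),x\rangle|\le\eta\,\varepsilon\,|\nabla g_i(\bar x)|\quad\text{for all } i \text{ and all } |x|=\varepsilon. \tag{1}$$

Then the answers received at radius $\varepsilon$ are valid in the linear model for some unit vectors $a_i'$ with $|a_i'-a_i|\le\delta/2$.

**Proof:** By (1), the answers satisfy $s_i\langle a_i,x\rangle\ge-\eta|x|$. For a leaf $\omega$, let $A_\omega(\eta)$ be the set of $N$-tuples of unit vectors that satisfy these inequalities along the path to $\omega$. These compact sets decrease to $A_\omega(0)$ as $\eta\downarrow0$. For small $\eta$ they therefore lie within $\delta/2$ of $A_\omega(0)$, and are empty if $A_\omega(0)$ is empty. There are finitely many leaves. □

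Condition (1) holds for all small $\varepsilon$. We call a method *$\delta$-accurate* if, for some $\eta=\eta(n,N,\delta)>0$, it returns unit vectors with $|\hat a_i-a_i|\le\delta$ whenever (1) holds. By Lemma 1.5, it suffices to attain error $\delta/2$ in the linear model.

## 2 Finitely Constrained Sets

We begin by turning the normals into points and the queries into hyperplanes.

**Definition 2.1 (location problem)** The unknowns are points $p_1,\dots,p_N$ in the unit ball of $\mathbb R^d$. A query is an affine function $h$ on $\mathbb R^d$. A valid answer is any $s\in\{\pm1\}^N$ with $s_ih(p_i)\ge0$ for all $i$.

The reduction requires a direction that is not nearly tangent to any constraint.

**Lemma 2.2** Let $R=n(4N+1)^{\lceil\log n\rceil}$. In the linear model, $O(n\log N)$ queries suffice to find a unit vector $u$ and signs $\sigma_i$ such that $\sigma_i\langle a_i,u\rangle\ge1/R$ for all $i$.

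**Proof:** We first show how to merge two vectors $v$ and $w$. Put $\varphi_i(t)=\langle a_i,v+tw\rangle$, and query both ends of $[0,1]$. Declare $i$ settled once its answers at the two ends of the current interval agree. From then on, $\varphi_i$ does not change sign on the interval.

After a query at the midpoint, each unsettled index has differing answers on exactly one half. Keep a half on which this happens for at most half of the unsettled indices. After $\lfloor\log N\rfloor+1$ steps, all indices are settled on an interval of length at least $1/(2N)$. Its midpoint $t$ satisfies $|\varphi_i(t)|\ge|\langle a_i,w\rangle|/(4N)$. Since $|\langle a_i,v\rangle|\le|\varphi_i(t)|+|\langle a_i,w\rangle|$, we obtain

$$|\langle a_i,v+tw\rangle|\ge\frac{\max\{|\langle a_i,v\rangle|,|\langle a_i,w\rangle|\}}{4N+1}\quad\text{for all } i.$$

Now merge the $n$ coordinate vectors along a balanced binary tree. The result has norm at most $\sqrt n$, and each $a_i$ has a coordinate of size at least $1/\sqrt n$. Normalizing therefore gives $u$. One more query, at $u$, gives the signs. □

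Identify $u^\perp$ with $\mathbb R^d$. Then $\sigma_ia_i$ is a positive multiple of $u+Rp_i$ for a unique $p_i\in u^\perp$, and $|p_i|\le1$. The query $h(p)=\alpha+\langle\xi,p\rangle$ is answered by asking $x=\alpha u+\xi/R$ and multiplying the $i$th answer by $\sigma_i$. Normalization is nonexpansive outside the open unit ball. Hence locating every $p_i$ to within $\delta/(2R)$ gives a $\delta$-accurate method.

The next lemma improves all estimates together. It arranges that every point is measured along a full orthonormal basis, while different points share most of their basis vectors. For one constraint, a multiplicative search over thresholds is used in [TZW24].

**Lemma 2.3 (halving all errors)** Suppose we know $c_i$ with $|p_i-c_i|\le\rho$ for all $i$. Then

$$2\lceil\log(4\sqrt d)\rceil\,\big(n+N+N\lceil\log n\rceil\big)$$

queries suffice to find $c_i'$ with $|p_i-c_i'|\le\rho/2$ for all $i$.

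**Proof:** Split the indices into $\lceil N/n\rceil$ batches of size at most $n$. Arrange each batch as a balanced binary tree of subsets, with singletons as leaves. For a node $J$, put

$$V_J=\operatorname{span}\{c_i-c_j\mid i,j\in J\}.$$

Let $\Xi_J$ be an orthonormal basis of $V_I\cap V_J^\perp$, where $I$ is the parent of $J$. At a root, use $\mathbb R^d$ in place of $V_I$.

A root contributes at most $d$ vectors. If $J$ and $J'$ are the children of $I$, then $|\Xi_J|\le|J'|$ and $|\Xi_{J'}|\le|J|$. Each level below the roots thus contributes at most $N$ vectors, and the total is at most $n+N+N\lceil\log n\rceil$. For each $i$, the sets $\Xi_J$ with $J\ni i$ together form an orthonormal basis of $\mathbb R^d$.

For $\xi\in\Xi_J$, the number $\beta=\langle\xi,c_i\rangle$ is the same for all $i\in J$. Query the functions

$$\langle\xi,\cdot\rangle-\beta\pm2^{-l}\rho,\qquad l=1,\dots,\lceil\log(4\sqrt d)\rceil.$$

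For every $i\in J$, the answers place $e=\langle\xi,p_i-c_i\rangle$ in a known interval $\pm[\tau,2\tau]$, or show that $|e|\le\rho/(4\sqrt d)$. In the first case estimate $e$ by $\pm4\tau/3$, with error at most $|e|/3$. In the second case estimate it by $0$. Correcting $c_i$ by these estimates gives

$$|p_i-c_i'|^2\le\rho^2/9+\rho^2/16<\rho^2/4.\qquad\square$$

Repeating this step gives a bound that holds at every accuracy, with no constraint qualification or condition number.

**Theorem 2.4 (nearly linear cost)** There is a deterministic $\delta$-accurate method that uses at most

$$C\,(n+N\log n)\,\log n\,\big(\log(1/\delta)+\log n\log N\big)$$

queries, where $C$ is an absolute constant.

**Proof:** Apply Lemma 2.2. Then start from $c_i=0$ and $\rho=1$, and apply Lemma 2.3 a total of $\lceil\log(2R/\delta)\rceil$ times. □

## 3 Simplex Bisection

We now seek the best coefficient of $L$. In this section, constants in $O(\cdot)$ depend only on $n$ and $N$.

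The idea is easiest to see when $N=n$ and LICQ holds. The tangent cone then has $n$ edges, each lying on $n-1$ facets. A query near an edge can act as a bisection step for all $n-1$ of these constraints. In the location problem, this means querying hyperplanes close to the facets of the simplex formed by the $p_i$.

For an affine function $f$ on $\mathbb R^r$, let $\|f\|$ be the sum of the absolute values of its $r+1$ coefficients. Thus $|f|\le\|f\|$ on $[-1,1]^r$. We use a variant of the notion of poisedness in [CSV09].

**Definition 3.1 (poised simplex)** Points $z_0,\dots,z_r\in\mathbb R^r$ are *$K$-poised* if $\|f\|\le K\max_i|f(z_i)|$ for every affine $f$.

We always take $K\ge2$. Since $|f(z)-f(z')|\le\|f\|\,|z-z'|_\infty$, moving $K$-poised points by at most $1/(2K)$ leaves them $2K$-poised.

In the next two lemmas, $z:\mathbb R^d\to\mathbb R^r$ is a known affine map and $z_i=z(p_i)\in[-1,1]^r$. We identify a function $f$ on $\mathbb R^r$ with $f\circ z$.

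**Lemma 3.2 (simplex bisection)** Suppose the $r+1$ points $z_i$, $i\in I$, are $K$-poised, with $K$ known. Let $T\ge1$ be an integer and $\theta=1/(4T)$. With $O(\log(KT))$ queries one can find affine functions $\lambda_l$, $l\in I$, on $\mathbb R^r$ such that $\|\lambda_l\|\le2K$ and

$$\sum_{l\in I}|\lambda_l(z_i)-\mathbf 1_{l=i}|\le\theta\quad\text{for all } i\in I. \tag{2}$$

Next, let $I'\subseteq I$, and let $h_0$ be an affine function on $\mathbb R^d$ with $|h_0(p_i)|\le\rho$ for $i\in I'$. Using one query per step, one can find $h_1,\dots,h_T$ such that

$$h_t=h_0-\sum_{l\in I'}c_{l,t}\lambda_l,\qquad|c_{l,t}|\le2\rho,\qquad|h_t(p_i)|\le2^{1-t}\rho\quad(i\in I').$$

**Proof:** Find every coordinate of every $z_i$ to within $\theta/(2K(r+1))$ by ordinary bisection. The estimates are $2K$-poised. Their barycentric coordinate functions $\lambda_l$ thus satisfy $\|\lambda_l\|\le2K$, and (2) follows.

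Put $\rho_t=\rho\,((1+\theta)/2)^t$, and suppose $|h_t(p_i)|\le\rho_t$ on $I'$. Query $h_t$, obtaining $s$, and set

$$h_{t+1}=h_t-\frac{\rho_t}{2}\sum_{l\in I'}s_l\lambda_l.$$

For $i\in I'$ we have $|h_t(p_i)-s_i\rho_t/2|\le\rho_t/2$. By (2), $|h_{t+1}(p_i)|\le\rho_{t+1}$. As $(1+\theta)^T<2$, we have $\rho_t\le2^{1-t}\rho$ for $t\le T$. Summing the step sizes gives $|c_{l,t}|\le2\rho$. □

If the points are arranged in a cycle, one run of this bisection per point is enough to locate them all.

**Lemma 3.3 (cyclic bisection)** Let $r\ge1$ and $r+1\le M\le\max\{n,N\}$. Suppose that any $r+1$ cyclically consecutive points among $z_1,\dots,z_M$ are $K$-poised, with $K$ known. For $0<\zeta\le1$, all $M$ points can be located to within $\zeta$ in the maximum norm using

$$M\log(1/\zeta)+O(\log K+\log\log(4/\zeta))$$

queries.

**Proof:** Read indices modulo $M$, and let $T=\lceil\log(2(4K+1)^r/\zeta)\rceil$. For each $j$, apply Lemma 3.2 with

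$$I=\{j-r,\dots,j\},\qquad I'=I\setminus\{j\},\qquad h_0=\lambda_j,\qquad\rho=\theta.$$

Call the result $\varphi_j=h_T$. The total cost is $MT+O(\log(KT))$, as required. We have $|\varphi_j|\le2^{-T}$ at $z_{j-r},\dots,z_{j-1}$, and $|\varphi_j(z_j)-1|\le\theta+2\theta^2\le1/2$. In particular, $\|\varphi_j\|\le2K$.

Estimate $z_i$ by any $\hat z\in[-1,1]^r$ such that $|\varphi_{i+k}(\hat z)|\le2^{-T}$ for $k=1,\dots,r$. One such point is $z_i$ itself. Write $\hat z=\sum_{m=0}^r\beta_mz_{i+m}$ with $\sum\beta_m=1$. Applying poisedness to the affine function with values $\operatorname{sgn}\beta_m$ at the points $z_{i+m}$ gives $\sum|\beta_m|\le K$.

Evaluating $\varphi_{i+k}$ at $\hat z$ now yields

$$\tfrac12|\beta_k|\le(1+K)2^{-T}+2K\sum_{m>k}|\beta_m|.$$

Hence $|\beta_k|\le4K\big(2^{-T}+\sum_{m>k}|\beta_m|\big)$. Downward induction on $k$ gives $\sum_{m\ge1}|\beta_m|\le(4K+1)^r2^{-T}$. Therefore $|\hat z-z_i|_\infty\le2\sum_{m\ge1}|\beta_m|\le\zeta$. □

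### 3.1 General Position Satisfied

In general position, a short run of the method of Section 2 certifies the hypothesis of Lemma 3.3.

**Theorem 3.4 (general position)** There is a deterministic $\delta$-accurate method with the following property. Every tuple of normals in general position has a neighbourhood on which, for all sufficiently small $\delta$, the method uses at most

$$\max\{n,N\}\,L+O(\log L)$$

queries.

**Proof:** Use Lemmas 2.2 and 2.3 to find estimates $c_i$ with $|c_i-p_i|\le L^{-2}$. This costs $O(\log L)$ queries. If $N<n$, extend the list to length $M=n$ by known points chosen from the origin and the coordinate vectors of $\mathbb R^d$. Answers for these points can be computed without the oracle. If $N\ge n$, let $M=N$.

Test whether, for some such extension, any $n$ cyclically consecutive points in the list of estimates are $L$-poised. If so, the true points are $2L$-poised. We then finish by Lemma 3.3, with $z$ the identity, $K=2L$ and $\zeta=\delta/(2R\sqrt d)$. If not, we finish by repeating Lemma 2.3. In both cases the method is $\delta$-accurate, and in the first it has the stated cost.

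Linear independence of normals is equivalent to affine independence of the corresponding $p_i$. So in general position, some extension makes any $n$ consecutive true points $K_0$-poised for a finite $K_0$. Lemma 2.2 has finitely many possible outputs, which do not depend on $\delta$. Thus one $K_0$ serves a whole neighbourhood of the given normals. For small $\delta$, this neighbourhood contains all the perturbations from Lemma 1.5 of a smaller one. The test succeeds as soon as $L\ge2K_0$. □

### 3.2 General Position Violated

Without general position, the points may lie close to an unknown affine subspace, at an unknown distance. We handle this by imitating Gaussian elimination with complete pivoting. Either one run of bisection narrows a slab containing all remaining points, or it exposes a point that extends the current simplex.

**Theorem 3.5 (arbitrary normals)** There is a deterministic $\delta$-accurate method that, for all normals, uses at most

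$$(N+n-2)\,L+O(\sqrt L)$$

queries.

**Proof:** Apply Lemma 2.2, and set

$$B=\lceil\sqrt L\rceil,\qquad K=n^2\,d!\,2^{(B+1)d},\qquad w_*=\frac{\delta}{2Rn(5nK)^N},\qquad T=B+\lceil\log(4K/w_*)\rceil.$$

Note that $\log(KT)=O(B)$ and $\log(1/w_*)=L+O(B)$.

**Part I: the method.** We maintain a set of *unfinished* points, affine coordinates $y_1,\dots,y_d$ on $\mathbb R^d$, and widths $w_k$ such that

$$|y_k(p_i)|\le w_k\quad\text{for every } k \text{ and every unfinished } i.$$

Initially all points are unfinished, the coordinates are the standard ones, and $w_k=1$.

A *frame* consists of a set $I$ of $r+1$ unfinished indices and a set $J$ of $r$ coordinate indices. With $z=(y_j/w_j)_{j\in J}$, we require the following.

1. $w_j\ge w_k$ whenever $j\in J$ and $k\notin J$.
2. The matrix with rows $(1,z_i)$, $i\in I$, has determinant at least $2^{-(B+1)r}$ in absolute value.

By Cramer's rule, the points $z_i$, $i\in I$, are then $K$-poised. Any single unfinished point, with $J=\emptyset$, is a frame, and we start from one.

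On entering a frame, construct the $\lambda_l$ of Lemma 3.2. For each $k\notin J$, open a separate run of bisection with $I'=I$, $h_0=y_k$ and $\rho=w_k$. While some $k\notin J$ has $w_k>w_*$, choose such a $k$ with $w_k$ largest and perform the following *block*.

Put $\tau=2^{-B}w_k$. Continue the $k$th run until Lemma 3.2 guarantees that its current function $h$ satisfies $|h(p_i)|\le\tau/(2K)$ on $I$. Since $\tau>2^{-B}w_*$, this happens by step $T$. Then query $h-\tau$ and $h+\tau$. There are two outcomes.

- *Success.* The answers show that $|h(p_i)|\le\tau$ for all unfinished $i$. Replace $(y_k,w_k)$ by $(h,\tau)$ and stay in the frame.
- *Failure.* The answers identify an unfinished $i^*$ with $|h(p_{i^*})|\ge\tau$. Keep $y_k$ and $w_k$, and enter the frame $(I\cup\{i^*\},J\cup\{k\})$.

Once $w_k\le w_*$ for all $k\notin J$, we *finish* the points in $I$. Estimate their coordinates outside $J$ by $0$. If $J\neq\emptyset$, estimate the other coordinates by Lemma 3.3, with $M=r+1$ and $\zeta=\min\{1,w_*/\max_kw_k\}$. Every coordinate of these points is now known to within $w_*$. If unfinished points remain, enter a new one-point frame, keeping the current coordinates and widths.

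**Part II: correctness.** We check that a failure produces a frame. Clearly $i^*\notin I$, and property 1 follows from the choice of $k$.

Let $f$ be the affine function of $z$ that agrees with $h$ at the points in $I$. Then $\|f\|\le\tau/2$, so $|(h-f)(p_{i^*})|\ge\tau/2$. Moreover, $h-f$ differs from $y_k$ by an affine function of $z$. Column operations therefore replace the new column $y_k/w_k$ by $(h-f)/w_k$, which vanishes on $I$. The absolute value of the determinant is multiplied by at least $\tau/(2w_k)=2^{-(B+1)}$. This proves property 2.

Each frame introduces a point that has belonged to no earlier frame, so there are at most $N$ frames. During one frame, the coordinates in $J$ do not change. Any other $y_k$ changes by an affine function of $z$ of norm at most $4nKw_k$, where $w_k$ is its width on entry. By property 1, this change is $4nK$-Lipschitz in $(y_j)_{j\in J}$ for the maximum norm. So the old coordinates are a $5nK$-Lipschitz function of the new ones. At all times, therefore,

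$$|p-p'|_\infty\le(5nK)^N\max_k|y_k(p)-y_k(p')|.$$

Thus every finished point has been located to within $\delta/(2R)$.

**Part III: cost.** The $m$th block of a run ends at step $mB+\lceil\log(4K)\rceil$. Hence each block costs $B+2$ queries, apart from $O(B)$ queries per frame. A frame has at most one failure, so failures cost $O(B)$ in total.

Put $\Lambda=B+\log(1/w_*)=L+O(B)$. No width falls below $2^{-\Lambda}$. Let $2^{-W}$ be the largest width when the method ends. Each success increases $\sum_k\log(1/w_k)$ by $B$, so successes cost at most

$$(1+2/B)\big((d-1)\Lambda+W\big)=(d-1)L+W+O(B).$$

Finishing costs at most $\Lambda+O(B)$ per point. For the points finished last, it costs at most $\Lambda-W+O(B)$ each. The total for finishing is thus at most $NL-W+O(B)$. Adding these costs gives $(N+d-1)L+O(B)$. □

Both theorems carry over to the normal cone.

**Corollary 3.6 (approximating normal cones)** Suppose MFCQ holds. For all sufficiently small $\delta$, and then all sufficiently small radii, a cone within distance $\delta$ of $N_S(\bar x)$ can be found with $(N+n-2)L+O(\sqrt L)$ queries. If the normals are also in general position, then $\max\{n,N\}L+O(\log L)$ queries suffice. The threshold on $\delta$ is locally uniform in the normals.

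**Proof:** Apply Theorem 3.5 or Theorem 3.4 with accuracy $\delta/L$. Proposition 1.4 gives the result once $L\ge2/\gamma$. □

## 4 Lower Bounds

We now show that the coefficient $\max\{n,N\}$ is exact. Throughout this section, $a_1^*,\dots,a_N^*$ are unit vectors in general position that satisfy MFCQ, and none of them lies in the cone generated by the others. All three conditions follow from LICQ.

We fix any neighbourhood $U$ of this tuple and consider linear constraints $g_i(x)=\langle a_i,x\rangle$ with $a\in U$, at $\bar x=0$. Constants may depend on $a^*$ and $U$, and $C$ may change from line to line.

By MFCQ, there is a unit vector $u$ with $\langle a_i^*,u\rangle>0$ for all $i$. Write each nearby $a_i$ as a positive multiple of $u+p_i$, where $p_i\in u^\perp\cong\mathbb R^d$. As before, a query is an affine function $h$, and its answer is $(\operatorname{sgn}h(p_i))_i$. The normal cone is $X(p)=\operatorname{cone}\{u+p_i\}$.

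Our first lemma says that approximating this cone locates the points.

**Lemma 4.1** There are cubes $Q_i$ centred at the $p_i^*$ such that

$$\max_i|p_i-p_i'|\le C\,D(X(p),X(p'))\quad\text{for all } p,p'\in Q_1\times\dots\times Q_N.$$

**Proof:** The $p_i^*$ are distinct vertices of their convex hull. So for each $i$ there is a basis of $\mathbb R^d$ consisting of vectors $\xi$ with $\langle\xi,p_i^*\rangle>\langle\xi,p_j^*\rangle$ for all $j\ne i$. These inequalities persist on small cubes.

For such a $\xi$, the linear function $\psi(\alpha u+v)=\langle\xi,v\rangle-\alpha\langle\xi,p_i'\rangle$, where $v\in u^\perp$, is nonpositive on $X(p')$. Therefore

$$\langle\xi,p_i-p_i'\rangle=\psi(u+p_i)\le C\,D(X(p),X(p')).$$

Exchange $p$ and $p'$, and let $\xi$ range over the basis. □

We also need the simplest case of the small-ball inequalities for polynomials on convex bodies (see [CW01]).

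**Lemma 4.2** Let $E\subset\mathbb R^d$ be bounded and convex, with positive volume. Let $h\not\equiv0$ be affine, and put $m=\sup_E|h|$. If $p$ is uniform on $E$, then $\mathbb P(|h(p)|\le\alpha m)\le6\cdot2^d\alpha$ for all $\alpha>0$.

**Proof:** Let $F=\{p\in E\mid|h(p)|\le\alpha m\}$, and choose $p_0\in\operatorname{cl}E$ with $|h(p_0)|=m$. Consider the sets $(1-t)F+tp_0$, as $t$ ranges over the integer multiples of $3\alpha$ in $[0,1/2]$. They lie in $\operatorname{cl}E$, and $h$ takes disjoint ranges of values on them. There are at least $1/(6\alpha)$ of them, each of volume at least $2^{-d}\operatorname{vol}F$. □

Counting possible answers will settle the case $N\ge n$. When $N<n$, it gives only the coefficient $n-1$. To obtain $n$, we reveal to the method a point on the segment from $p_1$ to $p_2$. If this point is placed at a well-chosen scale, it predicts one of the first two flags in nearly every query.

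**Theorem 4.3 (lower bounds)** Under the assumptions of this section, suppose a possibly randomized method uses at most $q$ queries. Suppose that for every $a\in U$, with probability at least $1/2$, it returns a closed cone within distance $\delta$ of $N_S(0)$. Then the following hold as $\delta\downarrow0$.

1. If each query returns one bit, then $q\ge N(n-1)L-O(1)$.
2. If the queries are to the sign oracle, then $q\ge\max\{n,N\}L-O(\sqrt L\log L)$.

**Proof:** Shrink the cubes of Lemma 4.1 so that all their configurations belong to $U$. Given a distribution on $\prod Q_i$, we may fix the random choices of the method so that it still succeeds with probability at least $1/2$. Its *transcript*, the sequence of answers, then determines its output. By Lemma 4.1, the configurations for which a given output is correct form a set of diameter at most $C\delta$.

**Part I: counting.** Take the uniform distribution on $\prod Q_i$. The method must have at least $\delta^{-Nd}/C$ transcripts. With one-bit answers it has at most $2^q$, which proves statement 1.

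Now suppose $N\ge n$. For small enough cubes, any $d+1$ points from different cubes are affinely independent. A query is therefore of nonconstant sign on at most $d$ cubes, and has at most $2^d$ possible answers. Thus $2^{dq}\ge\delta^{-Nd}/C$, and $q\ge NL-O(1)$.

It remains to prove $q\ge nL-O(\sqrt L\log L)$. We may assume that $q\le nL$.

**Part II: a point that predicts the answers.** Fix $p_i=p_i^*$ for $i\ge3$. Choose affine coordinates $(y,v)\in\mathbb R\times\mathbb R^{d-1}$ in which $p_1^*=(0,0)$ and $p_2^*=(1,0)$. Put

$$\Gamma=\lceil\sqrt L\rceil,\qquad t_j=\Gamma^{-2j}\quad(j=1,\dots,\Gamma),\qquad\ell=t_\Gamma.$$

For a small constant $\kappa\le1$, let $p_1=(y_1,v_1)$ and $p_2=(y_2,v_2)$ be independent and uniform on

$$[-\ell,0]\times[-\kappa,\kappa]^{d-1}\quad\text{and}\quad[1,1+\kappa]\times[-\kappa,\kappa]^{d-1},$$

respectively. For small $\delta$, these boxes lie in $Q_1$ and $Q_2$. The point of $[p_1,p_2]$ with first coordinate $t_j$ is

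$$b_j=\frac{p_1+\nu_jp_2}{1+\nu_j},\qquad\nu_j=\frac{t_j-y_1}{y_2-t_j}\in[t_j/2,\,4t_j].$$

Condition on a history of answers that has positive probability. Then $p_1$ and $p_2$ are independent and uniform on convex sets $E_1$ and $E_2$. Let $h$ be the next query, and put $m_i=\sup_{E_i}|h|$. Set $\iota=1$ if $m_1\ge t_jm_2$, and $\iota=2$ otherwise. Note that $\iota$ depends only on $j$ and the history.

Call the step *$j$-exceptional* if $\operatorname{sgn}h(p_\iota)\ne\operatorname{sgn}h(b_j)$. This cannot happen if $h\equiv0$. Otherwise $m_1,m_2>0$, and since $h(b_j)$ has the sign of $h(p_1)+\nu_jh(p_2)$, there are three cases.

- If $m_1\ge\Gamma t_jm_2$, an exceptional step requires $|h(p_1)|\le4t_jm_2\le4m_1/\Gamma$.
- If $m_1\le t_jm_2/\Gamma$, it requires $|h(p_2)|\le2m_1/t_j\le2m_2/\Gamma$.
- Otherwise $\Gamma^{-2j-1}<m_1/m_2<\Gamma^{-2j+1}$, which holds for at most one $j$.

In the first two cases, the conditional probability of an exceptional step is at most $C/\Gamma$ by Lemma 4.2. Summing over all $j$ and all steps, the expected number of exceptions is $O(q)$. So for some $j$, the expected number of $j$-exceptional steps is $O(q/\Gamma)=O(\sqrt L)$. Fix this $j$. By Markov's inequality, there is an integer $k=O(\sqrt L)$ such that the event

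$$G=\{\text{the method succeeds and at most } k \text{ steps are } j\text{-exceptional}\}$$

has probability at least $1/4$.

**Part III: counting given $b_j$.** Once $b_j$ is known, a transcript can be rebuilt step by step from its set of exceptional steps and one bit per step. Indeed, the history determines $h$, the index $\iota$, and the answers for all $i\ge3$. The answer for $p_\iota$ is $\operatorname{sgn}h(b_j)$, reversed at exceptional steps. Only the answer for $p_{3-\iota}$ remains. Hence, for each value of $b_j$, at most $2^q(q+1)^k$ transcripts occur on $G$, after discarding histories of probability zero.

Replace the variable $v_1$ by the $v$-part of $b_j$, which ranges over a bounded set. Since $\nu_j\le1$ depends only on $y_1$ and $y_2$, the joint density in the new variables is at most $C/\ell$. For fixed $b_j$, each transcript occurring on $G$ confines the remaining variables $(y_1,p_2)\in\mathbb R^n$ to a set of diameter at most $C\delta$. Consequently

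$$\tfrac14\le\mathbb P(G)\le C\,\ell^{-1}\,2^q(q+1)^k\,\delta^n.$$

Both $\log(1/\ell)$ and $k\log(q+1)$ are $O(\sqrt L\log L)$. Taking logarithms completes the proof. □

Statement 1 covers both a membership oracle for $S$ and membership oracles for the $S_i$ that are consulted one at a time. Statement 2 matches the results of Section 3.

**Corollary 4.4 (exact coefficient)** Under the assumptions of this section, let $U$ be sufficiently small. The least number of sign queries needed to approximate $N_S(0)$ to within $\delta$ for all $a\in U$, with or without randomization, is

$$(1+o(1))\max\{n,N\}\log(1/\delta).$$

Under LICQ it is $(1+o(1))\,n\log(1/\delta)$.

**Proof:** Combine Corollary 3.6 and Theorem 4.3. Under LICQ, $N\le n$. □

## 5 Conclusion

We asked how much of the economy of simplex gradients remains when constraint values are replaced by pass/fail flags. Table 1 gives the answer under LICQ, for fixed $2\le N\le n$ and a sufficiently small radius.

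**Table 1:** Oracle calls for approximating the normal cone to within $\delta$, as $\delta\downarrow0$.

| The oracle returns | Number of calls | Source |
|---|---|---|
| every constraint value | at most $n+1$ | [DH12] |
| every pass/fail flag | $(1+o(1))\,n\log(1/\delta)$ | Corollaries 3.6 and 4.4 |
| one bit, such as membership in $S$ | at least $N(n-1)\log(1/\delta)-O(1)$ | Theorem 4.3 |

Knowing which constraints fail is thus enough to make the leading cost independent of their number. Knowing the values removes the factor $\log(1/\delta)$ as well.

Some questions remain. For $n\ge3$, points on the moment curve provide normals that meet the assumptions of Section 4 for every $N$. The worst-case coefficient for finding arbitrary normals therefore lies between $\max\{n,N\}$ and $N+n-2$. These differ by a factor less than two, but we have not determined the exact value. We also do not know whether the logarithmic factors in Theorem 2.4 can be removed at moderate accuracy.

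Finally, our results concern query counts with exact answers. The admissible radius in Lemma 1.5 comes from a compactness argument, and the lower-order terms in Section 3 have not been optimized. Explicit radii and numerical tests would be the next steps toward a practical method.
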